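# On the necessity and sufficiency of MR incoherence: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemitabar, Amini and Talwalkar (2019) characterized uniform support recovery by marginal regression (MR) through a condition called *MR incoherence*. The condition is always sufficient, and it is necessary when the spread $R$ of the coefficients is at least 2 or the relevant covariates are uncorrelated. We prove this theorem with one triangle inequality, one test vector and one short lemma on partial sums. The argument treats the two cases of necessity together. It applies whenever $R\ge 1+\mu$, where $\mu$ is the largest absolute correlation between two relevant covariates. An example shows that this threshold cannot be lowered in general.

**Keywords:** Support recovery; marginal regression; incoherence condition; diagonal dominance

## 1 Introduction

Marginal regression ranks the covariates by their absolute covariance with the response and keeps the top $s$. The main theorem of Kazemitabar, Amini and Talwalkar (2019, Theorem 1), henceforth KAT, describes when this rule finds the support $S$ of every coefficient vector with a given minimum signal strength and spread.

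The difficulty in that theorem is a sign. If each relevant covariate is known to correlate with the response in the direction of its own coefficient, then recovery is a family of linear inequalities whose worst case can be written down. Support recovery alone does not promise this. We obtain the sign from a weak consequence of recovery: the covariance of a relevant covariate with the response is never zero. This statement involves a single column of the covariance matrix, whose largest entry is known to be the diagonal one. The slack and the irrelevant covariates play no part in it.

This observation has three consequences:

- The proof needs only one auxiliary lemma, proved by following partial sums taken in an arbitrary order.
- The hypotheses "$R\ge2$" and "$\Sigma_{SS}=I$" become special cases of the single hypothesis $R\ge1+\mu$.
- Under this hypothesis, uniform recovery of the support forces recovery of the signs.

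**Related work.** The only earlier proof we know is in Appendix B of KAT. It interpolates between columns with a parameter $\lambda\in[-1,1]$ and describes an "absolute dual" of the parameter class through a four-case construction. It then locates a maximal coordinate by a connectedness argument and analyzes an optimal partition by an exchange argument. The case $\Sigma_{SS}=I$ has a separate proof. None of these steps is needed here, although we keep KAT's idea of producing a cancellation with a vector that takes two magnitudes on the two sides of a partition.

Wang, Leng and Dunson (2015) studied the problem in which correct signs are part of the requirement. Our sufficiency estimate and our test vector are the ones used for their Theorem 1, and the estimate also occurs in KAT. Splitting weights into comparable groups by stopping a running sum is folklore, familiar from the one-third/two-thirds step in separator theorems (Lipton and Tarjan, 1979). What is new here is the reduction of the unsigned problem to the signed one by Lemma 1, together with the threshold $1+\mu$. We use no result from these papers.

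**Notation.** Throughout, $S$ is a nonempty proper subset of $[p]$ and $s=|S|$. We put $|\beta_S|_{\min}=\min_{i\in S}|\beta_i|$ and $\Sigma_{Sj}=(\Sigma_{ij})_{i\in S}$. A sum $\sum_{i\ne j}$ runs over $S\setminus\{j\}$. We set $\operatorname{sign}(0)=1$.

## 2 Selection by marginal regression

We first state the theorem in the form that KAT's proof addresses. Section 2.2 treats two differences between that form and the wording of their definitions. All proofs are in Appendix A.

### 2.1 Recovery at the population level

Let $Y=\beta^TX+\varepsilon$, where $X$ and $\varepsilon$ are centered and uncorrelated, and $\Sigma=\operatorname{cov}(X)$ has unit diagonal. Population MR selects the $s$ coordinates of
$$r=\operatorname{cov}(X,Y)=\Sigma\beta$$
that are largest in absolute value. For $\rho>0$ and $R\in[1,\infty]$, the coefficients range over
$$\Gamma=\Gamma_{S,\rho,R}=\big\{\beta\in\mathbb R^p:\ \beta_{S^c}=0,\ \ |\beta_S|_{\min}\ge\rho,\ \ \|\beta_S\|_\infty\le R\,|\beta_S|_{\min}\big\}.$$
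MR *recovers the support uniformly over $\Gamma$ with slack $\delta$* if
$$|r_j|>|r_k|+\delta\qquad\text{for all }\beta\in\Gamma,\ j\in S,\ k\in S^c. \tag{1}$$
Equivalently, $S$ stays strictly on top however each coordinate of $r$ is moved by at most $\delta/2$.

**Definition 1 (MR incoherence; KAT).** For finite $R$, we write $\Sigma\in\mathrm{MRI}_S(\delta';R)$ if, for all $j\in S$, $k\in S^c$ and both signs,
$$\frac{R}{1+R}\|\Sigma_{Sj}\pm\Sigma_{Sk}\|_1+\frac{\delta'}{1+R}<\Sigma_{jj}\pm\Sigma_{jk}.$$
For $R=\infty$ the condition is required for every finite $R$, as in the proof of KAT's Lemma 2.

The right side is nonnegative and is one of the terms of the $\ell_1$ norm. Multiplying by $1+R$ therefore gives the equivalent form
$$\phi_j-R\sum_{i\ne j}|\phi_i|>\delta',\qquad\text{where }\phi=\Sigma_{Sj}\pm\Sigma_{Sk}. \tag{2}$$

Let $\mu=\max\{|\Sigma_{ij}|: i,j\in S,\ i\ne j\}$, with $\mu=0$ if $s=1$. Then $\mu\le1$, and $\mu=0$ exactly when $\Sigma_{SS}=I$.

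**Theorem 1 (Population MR consistency).** *Let $\rho>0$, $\delta\ge0$ and $R\in[1,\infty]$.*

*(a) If $\Sigma\in\mathrm{MRI}_S(\delta/\rho;R)$, then (1) holds.*

*(b) The converse holds when $R\ge1+\mu$. In particular, it holds when $R\in[2,\infty]$ and when $\Sigma_{SS}=I$.*

The sign needed for part (b) comes from the following lemma.

**Lemma 1 (No cancellation implies dominance).** *Let $1+\mu\le R<\infty$ and $j\in S$. If $r_j\ne0$ for every $\beta\in\Gamma$, then $R\sum_{i\ne j}|\Sigma_{ij}|<1$.*

KAT report, without giving their example, that necessity can fail outside their two cases. Here is an explicit family.

**Example 1 (Sharpness).** Let $n\ge1$ be an integer, $s=n+2$, $0<\mu\le1/n$ and $1\le R<(n+1)\mu$. Give every pair of relevant covariates correlation $\mu$, and every other pair correlation $0$. Then $r_k=0$ for $k\in S^c$.

Take $\beta\in\Gamma$ and $j\in S$, assume $\beta_j>0$ by symmetry, and put $b=|\beta_S|_{\min}$. If the other $n+1$ relevant coefficients are all negative, then $-r_j\ge b\,((n+1)\mu-R)$. Otherwise, since $n\mu\le1$,
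$$r_j\ge b\,(1+\mu-Rn\mu)\ge b\,((n+1)\mu-R).$$
So (1) holds for all small $\delta>0$. But the left side of (2) equals $1-R(n+1)\mu<0$, and MR incoherence fails.

Taking $n=1$ and $R/2<\mu<1$ gives a nonsingular example for every $R\in[1,2)$. Taking $\mu=1/n$ shows that the threshold $1+\mu$ is exact for $\mu=1,\frac12,\frac13,\dots$

### 2.2 Recovery under perturbation of the covariance

KAT's proof starts from (1), which is the first display of their Appendix B.1, and it uses vectors with $|\beta_S|_{\min}=\rho$. Their definitions are worded differently in two respects. The class is written with $|\beta_S|_{\min}>\rho$; we call this class $\Gamma^\circ$. Also, slack is introduced by perturbing $\Sigma$ rather than $r$. This subsection, which the proof of Theorem 1 does not use, covers that wording too.

Call MR *$\delta$-stable* on a class if
$$\min_{j\in S}|(\Sigma'\beta)_j|>\max_{k\in S^c}|(\Sigma'\beta)_k|$$
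for every $\beta$ in the class and every correlation matrix $\Sigma'$ with $\|(\Sigma'-\Sigma)\beta\|_\infty\le\delta/2$. A tie counts as a failure, because it allows a wrong output.

Let $\kappa$ be the minimum of the left side of (2) over $j$, $k$ and the sign, with the convention $\infty\cdot0=0$. Thus $\Sigma\in\mathrm{MRI}_S(\delta/\rho;R)$ means $\kappa>\delta/\rho$.

**Proposition 1.** *Let $\rho,\delta>0$ and $R\in[1,\infty]$.*

*(a) If $\kappa>\delta/\rho$, then MR is $\delta$-stable on $\Gamma$, and hence on $\Gamma^\circ$.*

*(b) Let $s\ge2$ and $R\ge1+\mu$. Then MR is $\delta$-stable on $\Gamma$ if and only if $\kappa>\delta/\rho$, and on $\Gamma^\circ$ if and only if $\kappa\ge\delta/\rho$.*

Under the literal wording, then, sufficiency always holds, and necessity holds apart from the boundary case $\kappa=\delta/\rho$ and the case $s=1$. Neither exception can be removed. To see this, take $\Sigma=I$, so that $\kappa=1$.

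- If $\delta=\rho$, MR incoherence fails. Yet $|r_j|>\delta$ and $r_k=0$ on $\Gamma^\circ$, so MR is $\delta$-stable there.
- If $s=1$ and $\delta=3\rho/2$, MR incoherence fails. Yet $(\Sigma'\beta)_j=\beta_j$ and $|(\Sigma'\beta)_k|\le3\rho/4$, so MR is $\delta$-stable on $\Gamma$.

## 3 Discussion and extensions

The proof of Theorem 1(b) uses $R\ge1+\mu$ only to show that one number is positive. The same proof therefore shows that, for every $R\ge1$, MR incoherence is equivalent to the signed requirement
$$\operatorname{sign}(\beta_j)\,r_j>|r_k|+\delta\qquad\text{for all }\beta\in\Gamma,\ j\in S,\ k\in S^c.$$
Signed and unsigned recovery thus coincide when $R\ge1+\mu$, and Example 1 shows that they can differ below this threshold.

The proof also explains the constant 2. A running sum that begins with its largest term at most doubles at each step, so it cannot jump over an interval $[t,2t]$. We do not characterize unsigned recovery for $R<1+\mu$.

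## References

S. J. Kazemitabar, A. A. Amini and A. Talwalkar. On the support recovery of marginal regression. arXiv:1903.09488, 2019.

R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36(2):177–189, 1979.

X. Wang, C. Leng and D. B. Dunson. On the consistency theory of high dimensional variable screening. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1502.06895.

## A Proofs

The class $\Gamma_{S,\rho,\infty}$ is the increasing union of the classes with finite $R$, and $\mathrm{MRI}_S(\delta';\infty)$ is the decreasing intersection of the corresponding conditions. It is therefore enough to treat $R<\infty$.

### A.1 Proof of Theorem 1

Fix $j\in S$ and $k\in S^c$, and let $\phi=\Sigma_{Sj}\pm\Sigma_{Sk}$. Then $r_j\pm r_k=\langle\phi,\beta_S\rangle$ for $\beta\in\Gamma$, and $\phi_j\ge0$.

*Part (a).* Let $\beta\in\Gamma$. Replacing $\beta$ by $-\beta$ if necessary, assume $\beta_j>0$. For both signs, the triangle inequality and (2) give
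$$r_j\pm r_k\ \ge\ |\beta_S|_{\min}\Big(\phi_j-R\sum_{i\ne j}|\phi_i|\Big)\ >\ \delta. \tag{3}$$
Hence $r_j>|r_k|+\delta$.

*Part (b).* Fix either sign, and define $\beta\in\Gamma$ by
$$\beta_j=\rho,\qquad \beta_i=-R\rho\operatorname{sign}(\phi_i)\quad\text{for } i\in S\setminus\{j\}. \tag{4}$$
By (1), $r_j$ never vanishes on $\Gamma$. Lemma 1 therefore gives $r_j\ge\rho\big(1-R\sum_{i\ne j}|\Sigma_{ij}|\big)>0$ for this $\beta$. Using (1) again,
$$\delta\ <\ r_j-|r_k|\ \le\ r_j\pm r_k\ =\ \rho\Big(\phi_j-R\sum_{i\ne j}|\phi_i|\Big).$$
This is (2) with $\delta'=\delta/\rho$. ∎

### A.2 Proof of Lemma 1

Label $S=\{1,\dots,s\}$ with $j=1$. Put
$$P_m=\sum_{i\le m}|\Sigma_{i1}|,\qquad t=\frac{P_s}{1+R}.$$

No $P_m$ lies in $[t,Rt]$. Otherwise $Q=P_s-P_m$ would also lie in $[t,Rt]$, and the vector supported on $S$ with
$$\beta_i=\frac{\rho}{t}\operatorname{sign}(\Sigma_{i1})\cdot\begin{cases}Q,& i\le m,\\ -P_m,& i>m\end{cases}$$
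would have all its magnitudes in $[\rho,R\rho]$. It would belong to $\Gamma$ and give $r_1=\frac\rho t(QP_m-P_mQ)=0$.

Since $P_m\ge P_1=1$, we have $P_{m+1}\le P_m+\mu\le RP_m$. So the sequence cannot step from below $t$ to above $Rt$. It ends at $P_s>Rt$, so it must start above $Rt$. Thus $1>RP_s/(1+R)$, which rearranges to $R(P_s-1)<1$. ∎

This completes the proof of Theorem 1.

### A.3 Proof of Proposition 1

Part (a) follows from Theorem 1(a), since an admissible $\Sigma'$ moves each coordinate of $r$ by at most $\delta/2$.

For part (b), suppose MR is $\delta$-stable on $\Gamma$. Taking $\Sigma'=\Sigma$ gives (1) with slack $0$, so $\kappa>0$ by Theorem 1(b). Choose $j$, $k$ and a sign that attain $\kappa$. Let $\beta$ be the vector (4), and put $h=\rho\kappa/2$. The first inequality in (3) gives
$$r_j-|r_l|\ge2h\qquad\text{for all }l\in S^c.$$
Equality holds for $l=k$, because $r_j\pm r_k=2h$ for the chosen sign. We construct a correlation matrix that moves $r$ by at most $h$ and ties $j$ with $k$.

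First consider the block on $S$. Averaging the left side of (2) over the two signs shows that, in every row of $\Sigma_{SS}$, the absolute values of the off-diagonal entries sum to at most $1-\kappa$. Pick $i\in S\setminus\{j\}$, and form $M$ from $\Sigma_{SS}$ by subtracting $h/\beta_i$ from the entries $(i,j)$ and $(j,i)$. Since $|h/\beta_i|=\kappa/(2R)<\kappa$, the symmetric matrix $M$ is strictly diagonally dominant with unit diagonal. It is therefore a correlation matrix. The change lowers $r_j$ by $h$, moves $r_i$ by $h/R$, and leaves the other coordinates in $S$ fixed.

Next extend $M$ to $[p]$. We have $r_j-h=|r_k|+h>0$. Set $c_k=\operatorname{sign}(r_k)$, and $c_l=r_l/(r_j-h)$ for $l\in S^c\setminus\{k\}$. All these numbers lie in $[-1,1]$. Let $X'_S\sim N(0,M)$ and
$$X'_l=c_lX'_j+\sqrt{1-c_l^2}\,Z_l\qquad(l\in S^c),$$
where the $Z_l$ are standard normal, independent of each other and of $X'_S$. Then $\Sigma'=\operatorname{cov}(X')$ is a correlation matrix, and $(\Sigma'\beta)_l=c_l(r_j-h)$ for $l\in S^c$. This value is $r_l$ for $l\ne k$, and it is $\operatorname{sign}(r_k)(|r_k|+h)$ for $l=k$.

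Hence $\|(\Sigma'-\Sigma)\beta\|_\infty\le h$ and $|(\Sigma'\beta)_j|=|(\Sigma'\beta)_k|$. Stability forces $h>\delta/2$, that is, $\kappa>\delta/\rho$. With part (a), this proves the claim for $\Gamma$.

Finally, $\Gamma^\circ=\bigcup_{\rho'>\rho}\Gamma_{S,\rho',R}$. So MR is $\delta$-stable on $\Gamma^\circ$ exactly when $\kappa>\delta/\rho'$ for all $\rho'>\rho$. Since $\delta>0$, this is equivalent to $\kappa\ge\delta/\rho$. ∎
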